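# Fill-in and the number of variables in exact descriptions of semidefinite relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dualizing the Boolean constraints of a quadratic 0–1 problem, whose sparsity graph $G$ has $n$ vertices, produces a convex set with one coordinate per vertex and per edge. We consider exact descriptions of this set by linear matrix inequalities, with matrices of any finite order and arbitrary auxiliary variables. For every $G$, the least number of variables in such a description is within a factor $O(\log^6 n)$ of the size of a smallest chordal supergraph of $G$. A description within this factor of the best can be found in expected polynomial time. As a consequence, there are sparse max-cut, max-stable and set partitioning problems in $n$ variables whose SDP relaxations need $\Omega(n^2/\log^2 n)$ variables in every exact description.

**Key-words:** SDP relaxation, Lagrangian duality, linear matrix inequalities, chordal graphs, fill-in, nested dissection

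## 1 Introduction

Lemaréchal and Oustry [21] obtain the standard SDP relaxations of combinatorial optimization by dualizing the constraints $x_i^2=x_i$ and then dualizing the result. In their conclusion they note that duality convexifies a problem in its own space, whereas the SDP relaxation squares the number of variables, and they ask for a comparison of the two. We compare them by counting the variables needed to write the convexified set as an SDP. Our goals are:

(i) to prove that, for a quadratic 0–1 problem with any sparsity graph $G$ on $n\geqslant2$ vertices, the least number $\nu$ of variables in an exact description satisfies
$$\frac{\tau(G)}{C\log^6 n}\leqslant\nu\leqslant\tau(G),$$
where $C$ is an absolute constant and $\tau(G)$ counts the vertices and edges of a smallest chordal supergraph of $G$ (Theorem 5.1);

(ii) to deduce that, on some sparse instances of max-cut, max-stable and linear 0–1 programming, exact descriptions must square the number of variables, up to a factor $\log^2n$ (Theorems 5.4 and 5.5).

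The upper bound in (i) is the chordal technique of sparse SDP [15], [11]. The lower bound says that no other exact formulation saves more than a polylogarithmic factor, on any graph. Its auxiliary variables need not stand for products $x_ix_j$, and its matrices may be arbitrarily large. This freedom can matter: the nuclear norm ball is usually written with auxiliary variables, but it needs none if matrices of exponential order are accepted [26].

The convexification in the primal space was described by Fujie and Kojima [10] through infinitely many convex quadratic inequalities. For finite descriptions, most known lower bounds concern the order of the matrices [19] or of their diagonal blocks [2], [25]; see the survey [8]. Rigid convexity [16] can show that at least one auxiliary variable is needed. We know of no published bound relating the number of variables in an arbitrary description to fill-in.

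A by-product concerns fill-in itself. Computing $\tau(G)$ is NP-hard [28], and Agrawal, Klein and Ravi [1] approximate it within $O(\sqrt\Delta\log^4n)$ on graphs of maximum degree $\Delta$. We obtain $O(\log^6n)$ with no condition on the degrees.

Section 2 fixes notation. In §3 we extract a graph from an arbitrary matrix inequality. In §4, which is purely combinatorial, we compare this graph with a chordal one. The applications are in §5. Logarithms are in base 2.

## 2 Recalls on lifting and chordal graphs

### 2.1 The convexified problem

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$, $n\geqslant2$, and put $\operatorname{size}(G):=n+|E|$. For a symmetric matrix $X\in\mathcal S_n$, let $d(X)$ be its diagonal and let $X_G$ be the list of its entries on the diagonal and on $E$. Consider
$$\inf\ \sum_{i\in V}b_ix_i+\sum_{ij\in E}Q_{ij}x_ix_j,\qquad x_i^2=x_i,\ i\in V. \tag{1}$$
The Lagrangian dual of (1) has $n$ multipliers. Its bidual [21, §4] minimizes $\sum b_iX_{ii}+\sum Q_{ij}X_{ij}$ over the compact convex set
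$$\mathcal B(G):=\{X_G: X\succcurlyeq d(X)d(X)^\top\}.$$
We also use the cone of completable partial matrices, $\mathcal C(G):=\{X_G:X\succcurlyeq0\}$.

Our lower bound needs only two properties of these sets. Call a convex set $K$ *admissible* for $G$ if

(a) $K\subset\mathcal C(G)$;

(b) for every $x\in\mathbb R^n$ with positive entries and every $\varepsilon>0$, the point $\lambda(xx^\top+\varepsilon I)_G$ lies in $K$ for all small $\lambda>0$.

Both $\mathcal C(G)$ and $\mathcal B(G)$ are admissible, since $X\succ0$ implies $\lambda X\succ\lambda^2d(X)d(X)^\top$ for small $\lambda$. This puts $\lambda X_G$ in the interior of $\mathcal B(G)$. Hence any convex set that gives the same bound as $\mathcal B(G)$ for all $(b,Q)$ is admissible too.

### 2.2 Counting variables

A *description with $N$ variables* of a nonempty convex set $K$ is an identity
$$K=\{\pi(z): z\in\mathbb R^N,\ M(z)\succcurlyeq0\}, \tag{2}$$
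where $\pi$ and $M:\mathbb R^N\to\mathcal S_r$ are affine maps with real coefficients and $r$ is arbitrary. Let $\nu(K)$ be the least such $N$, or $+\infty$ if there is none. This number does not increase when $K$ is replaced by an affine image, or by a nonempty intersection with an affine subspace.

The following form of duality is standard; see [14].

**Lemma 2.1** *If $\nu(K)=N<\infty$, there is a description (2) such that every affine function $\varphi$ that is nonnegative on $K$ satisfies $\varphi(\pi(z))\equiv\langle W,M(z)\rangle$ for some $W\succcurlyeq0$.*

*Proof.* Since $N$ is minimal, the feasible set in (2) has an interior point $z^0$. If $M(z^0)v=0$, the affine function $v^\top M(z)v$ has a local minimum 0 at $z^0$, so it vanishes identically. Then $M(z)v=0$ on the feasible set, and hence everywhere.

Restrict $M$ to the orthogonal complement of $\ker M(z^0)$ and append a diagonal entry 1. Now $M(z^0)\succ0$. Duality under Slater's condition gives $\varphi\circ\pi=\langle W,M(\cdot)\rangle+c$ with $c\geqslant0$, and the appended entry absorbs $c$. □

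### 2.3 Chordal supergraphs

A graph is chordal if its vertices can be ordered so that the earlier neighbours of each vertex form a clique. Let $\tau(G)$ be the least size of a chordal graph on $V$ containing $G$. The number $\tau(G)-\operatorname{size}(G)$ is the minimum fill-in of $G$.

**Proposition 2.2** *Each chordal graph $H\supset G$ on $V$ gives descriptions of $\mathcal B(G)$ and $\mathcal C(G)$ with $\operatorname{size}(H)$ variables and matrices of order $O(n^2)$.*

*Proof.* By [15], a partial matrix with a chordal pattern has a positive semidefinite completion if and only if its blocks on the maximal cliques are positive semidefinite. There are at most $n$ such cliques in $H$. Take $X_H$ as variable. For $\mathcal C(G)$, apply this result to $X$. For $\mathcal B(G)$, apply it to $\begin{bmatrix}1&d(X)^\top\\ d(X)&X\end{bmatrix}$, whose pattern is still chordal. □

## 3 From a matrix inequality to a graph

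Two sets of vertices *touch* in a graph if they intersect or are joined by an edge. A *quadrangle* of $G$ consists of four nonempty sets $A_1,A_2,A_3,A_4$, each connected in $G$, such that $A_j$ touches $A_{j+1}$ in $G$ for every $j$ modulo 4.

A graph $H\supset G$ on $V$ is a *bracing* of $G$ if, for every quadrangle of $G$, either $A_1$ touches $A_3$ in $H$, or $A_2$ touches $A_4$ in $H$.

We shall show that a description with $N$ variables yields a bracing of size at most $N$. The cone $\mathcal C(G)$ is invariant under rescaling of the $x_i$, although a description need not be. Rescaling them at very different speeds turns the variables of the description into monomials, and the monomials $x_ix_j$ will be the edges of $H$.

Lifting points semialgebraically to obtain sums of squares is an idea of Scheiderer [27]. Monomials with fractional exponents are used in [4]. Both papers prove that certain sets have no description at all.

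### 3.1 Leading terms

Let $\Omega$ be the open positive orthant of $\mathbb R^{n+1}$, with coordinates indexed by $0,\dots,n$. Fix numbers $0<\omega_0<\omega_1<\dots<\omega_n$ that are linearly independent over $\mathbb Q$, and put
$$x(s,\xi):=(e^{s\omega_0}\xi_0,\dots,e^{s\omega_n}\xi_n),\qquad\xi\in\Omega .$$
Along these curves, a monomial $x^\beta$ with $\beta\in\mathbb Q^{n+1}$ has the exponential *rate* $\omega^\top\beta$. Distinct monomials have distinct rates.

A map $f$ on $\Omega$ is *negligible* if, for each $\xi$, we have $f(x(s,\xi))=0$ for all large $s$. It has the *leading term* $cx^\beta$, with $c\ne0$, if $f(x)/x^\beta\to c$ along each of these curves as $s\to+\infty$. Maps with linearly independent leading terms are linearly independent.

We use three standard facts [3], [7]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function satisfies a nontrivial polynomial equation. It is also continuous outside the zero set of some nonzero polynomial.

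**Lemma 3.1** *A semialgebraic map $f:\Omega\to\mathbb R^r$ is negligible or has a leading term.*

*Proof.* It suffices to treat $r=1$. A nonzero polynomial has a leading term, with convergence uniform for $\xi$ in compact sets. Write $\sum_jp_jf^j=0$, where the sum is finite and nonempty and the $p_j$ are nonzero polynomials, with leading terms $c_jx^{\alpha_j}$.

Fix a compact box $\Xi\subset\Omega$. Take a sequence of points $x(s,\xi)$ with $s\to+\infty$, $\xi\in\Xi$ and $f\ne0$. Along a subsequence, the numbers $|x^{\alpha_j}f^j|$ are comparable for $j$ in some set $I$, and the others are of smaller order. Since the sum vanishes, $I$ contains two indices $j<j'$.

Put $\beta:=(\alpha_j-\alpha_{j'})/(j'-j)$. Then $|f/x^\beta|$ is bounded away from 0 and $\infty$. The exponents $\alpha_i+i\beta$, $i\in I$, therefore have the same rate, so they are equal. It follows that each limit point of $f/x^\beta$ is a nonzero root of $\sum_{i\in I}c_iw^i$.

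We obtain a finite list of terms $cx^\beta$, independent of $\Xi$, with the following property. Given $\delta>0$, for all large $s$ and all $\xi\in\Xi$, either $f=0$, or $|f/(cx^\beta)-1|\leqslant\delta$ for some term in the list.

For $s_0$ large, $f(x(s,\xi))$ is continuous on the connected set $[s_0,\infty)\times\Xi$, because a given nonzero polynomial does not vanish there. For $\delta$ small and $s_0$ large, the alternatives above cut this set into finitely many disjoint closed parts. So only one alternative occurs. It does not change when $\delta$ decreases or $\Xi$ grows. □

### 3.2 Monomial certificates

Let $\mathcal Z$ be the set of matrices $Z\succcurlyeq0$ in $\mathcal S_n$ whose off-diagonal entries vanish outside $E$. For $Z\in\mathcal Z$, the number $\langle Z,X\rangle$ depends only on $X_G$, and it is nonnegative on $\mathcal C(G)$. Write $e_i$ for the exponent of the monomial $x_i$.

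**Lemma 3.2** *Let $K$ be admissible, with $N:=\nu(K)<\infty$. There are subspaces $T_\beta$, $\beta\in\mathbb Q^{n+1}$, of a finite-dimensional Euclidean space, all but finitely many equal to $\{0\}$, such that:*

*(i) for every $Z\in\mathcal Z$ there are vectors $u_\beta\in T_\beta$ with*
$$\sum_{i,j=1}^nZ_{ij}\xi_i\xi_j=\Big\|\sum_\beta\xi^\beta u_\beta\Big\|^2\quad\text{for all }\xi\in\Omega; \tag{3}$$

*(ii) the graph $H$ obtained from $G$ by adding the pairs $ij$ for which $T_{e_i}$ and $T_{e_j}$ are not orthogonal has size at most $N$.*

*Proof.* [Construction] Take the description of Lemma 2.1. For $x\in\Omega$, let $X(x)$ be the matrix $(x_ix_j)_{i,j=1}^n+x_0^2I$. By (b), we can select semialgebraic maps $\lambda(x)$ and $z(x)$ with
$$0<\lambda\leqslant(1+\|x\|^2)^{-2},\qquad M(z)\succcurlyeq0,\qquad\pi(z)=\lambda X(x)_G .$$
Let $\mathcal F$ be the real span of the $N+1$ functions $1/\lambda,z_1/\lambda,\dots,z_N/\lambda$. It contains the entries of $X(x)_G$ and of $M(z)/\lambda$.

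Let $U(x)$ be the positive semidefinite square root of $M(z)/\lambda$. Its rows are semialgebraic maps $\Omega\to\mathbb R^r$. In their real span, choose a maximal family $U_1,\dots,U_m$ whose leading terms $c_ax^{\beta_a}$, $c_a\in\mathbb R^r$, are linearly independent. Each function $\langle U_a,U_b\rangle$ lies in $\mathcal F$.

Every row of $U$ is a real combination of the $U_a$ plus a negligible map. Indeed, by maximality we can cancel its leading term with such a combination, and repeat. Each step lowers the rate, and only the rates of the $\beta_a$ can occur.

Define
$$T_\beta:=\big(\operatorname{span}\{c_a:\beta_a=\beta\}\big)^m\subset(\mathbb R^r)^m.$$

[(ii)] If $T_{e_i}$ and $T_{e_j}$ are not orthogonal, some $\langle U_a,U_b\rangle$ has the leading monomial $x_ix_j$. The entries of $X(x)_G$ provide the leading monomials $x_i^2$ for $i\in V$ and $x_ix_j$ for $ij\in E$. The function $1/\lambda$ grows faster than all of these. Hence $\operatorname{size}(H)+1\leqslant\dim\mathcal F\leqslant N+1$.

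[(i)] Put $t_i:=e^{s\omega_i}$ and $Z(s):=(Z_{ij}/t_it_j)\in\mathcal Z$. By (a) and Lemma 2.1, there is $W(s)\succcurlyeq0$ with
$$\langle Z(s),X(x)\rangle=\langle W(s),U(x)U(x)^\top\rangle\quad\text{for all }x\in\Omega.$$
Take $x=x(s,\xi)$ and express the rows of $U$ through the $U_a$. This gives $m\times m$ matrices $W'(s)\succcurlyeq0$, independent of $\xi$, such that for each $\xi$ and all large $s$,
$$\sum_{i,j=1}^nZ_{ij}\xi_i\xi_j+\xi_0^2\sum_{i=1}^nZ_{ii}\frac{t_0^2}{t_i^2}=\langle W'(s),\Phi_s(\xi)\rangle, \tag{4}$$
where
$$\Phi_s(\xi)_{ab}:=\frac{\langle U_a,U_b\rangle(x(s,\xi))}{t^{\beta_a+\beta_b}}\ \longrightarrow\ \Phi(\xi)_{ab}:=\langle c_a,c_b\rangle\,\xi^{\beta_a+\beta_b}.$$

The maps $c_a\xi^{\beta_a}$ are linearly independent, so the positive semidefinite matrices $\Phi(\xi)$ have no common kernel. Some finite sum of them is therefore positive definite. Summing (4) over the corresponding points shows that $W'(s)$ stays bounded as $s\to+\infty$.

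Let $R^\top R$, with $R$ of order $m$, be a limit point. Since $t_0/t_i\to0$, equation (4) gives
$$\sum_{i,j}Z_{ij}\xi_i\xi_j=\sum_{k=1}^m\Big\|\sum_aR_{ka}c_a\xi^{\beta_a}\Big\|^2,$$
which has the form (3). □

### 3.3 Cycles force chords

Take a cycle of $G$ and rename its vertices $1,\dots,\ell$ in order. For numbers $y_1<\dots<y_\ell$, put
$$q_y(\xi):=\sum_{i=1}^{\ell-1}\frac{(\xi_{i+1}-\xi_i)^2}{y_{i+1}-y_i}-\frac{(\xi_\ell-\xi_1)^2}{y_\ell-y_1}. \tag{5}$$
This form is nonnegative by the Cauchy–Schwarz inequality, so its matrix lies in $\mathcal Z$. It vanishes when $\xi_i=\theta+y_i$ for all $i$.

**Lemma 3.3** *With the subspaces of Lemma 3.2, there are vectors $u_i\in T_{e_i}$ such that $q_y(\xi)=\|\sum_{i=1}^\ell\xi_iu_i\|^2$ for all real $\xi$.*

*Proof.* Write $q_y$ as in (3), and consider the exponents $\beta$ with $u_\beta\ne0$. If $\beta$ is a vertex of their convex hull, the coefficient of $\xi^{2\beta}$ on the right is $\|u_\beta\|^2>0$. So $\xi^{2\beta}$ occurs in $q_y$. All these exponents therefore lie in the simplex with vertices $e_1,\dots,e_\ell$.

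On the zeros of $q_y$ we get
$$\sum_\beta u_\beta\prod_{i=1}^\ell(\theta+y_i)^{\beta_i}=0\quad\text{for }\theta>-y_1 .$$
Continue this identity analytically along a complex loop that winds $k_i$ times around each point $-y_i$. The term of index $\beta$ is multiplied by $\exp(2\pi\sqrt{-1}\,k^\top\beta)$. Distinct characters of $\mathbb Z^\ell$ are linearly independent, so the sum over each class of exponents modulo $\mathbb Z^\ell$ vanishes separately.

A point of the simplex other than a vertex is nonzero and has all its coordinates in $[0,1)$. It is therefore the only point of the simplex in its class, and its vector $u_\beta$ is zero. What remains of (3) is a polynomial identity, which extends to all real $\xi$. □

**Theorem 3.4** *If $K$ is admissible for $G$, then $G$ has a bracing of size at most $\nu(K)$.*

*Proof.* We may assume $\nu(K)<\infty$. Let $H$ be the graph of Lemma 3.2, and suppose that in some quadrangle neither opposite pair touches in $H$.

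Take a shortest path from $A_1$ to $A_3$ in $G[A_1\cup A_2\cup A_3]$. Its interior $I_2$ is nonempty and lies in $A_2\setminus(A_1\cup A_3)$. Define $I_4\subset A_4$ in the same way. Join the ends of these two paths by paths $I_1\subset A_1$ and $I_3\subset A_3$. We obtain a cycle made of four consecutive disjoint arcs $I_1,\dots,I_4$. The spaces $L_j:=\sum_{i\in I_j}T_{e_i}$ satisfy
$$L_1\perp L_3,\qquad L_2\perp L_4. \tag{6}$$

Fix $g>0$ and put $\bar y:=(-g,0,1,2)$. Number the cycle from the start of $I_1$, and let the increasing sequence $y$ tend to $\bar y_j$ on each arc $I_j$. In Lemma 3.3, give $\xi$ a constant value $w_j$ on $I_j$. The terms of (5) inside the arcs disappear, and the others converge. Thus the vectors $\sum_{i\in I_j}u_i$ stay bounded. They have limit points $v_j(g)\in L_j$ with
$$\Big\|\sum_{j=1}^4w_jv_j(g)\Big\|^2=\frac{(w_2-w_1)^2}{g}+(w_3-w_2)^2+(w_4-w_3)^2-\frac{(w_4-w_1)^2}{2+g}.$$
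In particular $\|v_1(g)\|^2=1/g-1/(2+g)>0$. The form vanishes at $(1,1,1,1)$ and at $\bar y$, which gives
$$2v_2(g)=-(2+g)v_1(g)-v_3(g),\qquad 2v_4(g)=g\,v_1(g)-v_3(g).$$

Now take two values $g\ne g'$. By (6),
$$0=4\langle v_2(g),v_4(g')\rangle=-(2+g)g'\langle v_1(g),v_1(g')\rangle+\langle v_3(g),v_3(g')\rangle .$$
Exchange $g$ and $g'$ and subtract. The result is $2(g-g')\langle v_1(g),v_1(g')\rangle=0$. So the $v_1(g)$, $g>0$, are infinitely many nonzero orthogonal vectors in a finite-dimensional space, which is impossible. □

### 3.4 First examples: bipartite graphs and grids

For a bracing $H$, put $h(v):=1+\deg_H(v)$ and $h(P):=\sum_{v\in P}h(v)$. Then $h(V)\leqslant2\operatorname{size}(H)$. We bound these numbers from below with random quadrangles.

**Lemma 3.5** *Consider a random quadrangle in which $A_1$ is independent of $A_3$, and $A_2$ of $A_4$. Suppose that, for every vertex $v$, $\Pr(v\in A_j)\leqslant p(v)$ for $j=1,2$ and $\Pr(v\in A_j)\leqslant q$ for $j=3,4$. Then every bracing satisfies*
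$$1\leqslant2q\sum_vh(v)p(v).$$

*Proof.* If $A_1$ touches $A_3$ in $H$, some $v\in A_1$ is equal or adjacent to a vertex of $A_3$. This has probability at most $\sum_vp(v)h(v)q$. The same holds for $A_2$ and $A_4$, and one of the two events always occurs. □

**Corollary 3.6** *For the complete bipartite graph with sides of sizes $a\leqslant b$,*
$$\nu(\mathcal B(G))=a+b+ab+\binom a2.$$
*For the grid $\{1,\dots,m\}^k$, with $k$ fixed and $n=m^k$, the number $\nu(\mathcal B(G))$ is $\Theta(n\log n)$ if $k=2$ and $\Theta(n^{2-2/k})$ if $k\geqslant3$.*

*Proof.* A bracing of the bipartite graph must make one side a clique, since otherwise some 4-cycle has no chord. Making the smaller side a clique gives a chordal graph.

For grids, the upper bounds follow from Proposition 2.2 and the usual nested dissection [12]. For $k\geqslant3$, draw four independent uniform vertices and join each to the next by correcting the coordinates one after another. Lemma 3.5 applies with $p=q=km^{1-k}$.

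For $k=2$, let $w$ be a power of 2 with $4\leqslant w\leqslant m$, and take $\lfloor m/w\rfloor^2$ disjoint squares of side $w$. In one square, choose independently a column in the first quarter, a column in the last quarter, and two rows likewise. They form a quadrangle. An edge of $H$ joins opposite sides with probability at most $32/w^2$, and only if its $\ell_\infty$-length is between $w/2$ and $w$, strictly. So each square contains at least $w^2/32$ edges of such a length. Sum over the squares and over $w$. □

For chordal supergraphs, the bound for the planar grid is due to Hoffman, Martin and Rose [17].

## 4 From a bracing to a chordal graph

A bracing need not be chordal. We now construct, from $G$ alone, a chordal supergraph that is not much larger than any bracing. The method is nested dissection [12], [1], with one addition: before removing a separator, we cut it off from most of the vertices removed earlier.

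### 4.1 Anchored separators

Say that $Y$ is *$\kappa$-anchored in $P\subset V$* if there are a probability distribution $\mu$ on $P$ and, for $y\in Y$ and $z$ in the support of $\mu$, random connected sets $\Gamma(y,z)\subset P$ containing $y$ and $z$, such that
$$\sum_{y\in Y}\Pr\big(v\in\Gamma(y,z)\big)\leqslant\kappa\quad\text{for every }v,\qquad z\sim\mu. \tag{7}$$
This property passes to subsets of $Y$. For $P$ connected, call $S\subset P$ *balanced* if every component of $G[P\setminus S]$ has at most $|P|/2$ vertices. Such a set is nonempty.

The next lemma combines the flow–cut theorem of Leighton and Rao [20], in the vertex form of [9], with an exchange argument familiar in the study of treewidth [24]. We recall the proof to fix conventions.

It uses Bourgain's theorem [5], [22] in the following form. For a pseudometric $\delta$ on $k\geqslant2$ points, one can sample in polynomial time a nonempty subset $T$ such that, for all pairs $s,s'$, the mean of $|\delta(s,T)-\delta(s',T)|$ is at least $\delta(s,s')/O(\log k)$.

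From now on $\kappa:=C_0\log n$, where $C_0$ is a large absolute constant.

**Lemma 4.1** *Every nonempty connected set $P$ has a balanced subset $S$ that is $\kappa$-anchored in $P$. It can be found in expected polynomial time.*

*Proof.* Start from $S=P$, and write $k=|S|$. Take $\mu$ uniform on $S$ and let the $\Gamma(y,z)$ be random paths. The best constant in (7) is then the value of a multicommodity flow problem. If this value is at most $\kappa$, stop.

Otherwise, linear programming duality gives weights $\ell_v\geqslant0$ on $P$, of sum 1, for which the lightest path between two independent uniform points of $S$ has mean weight above $\kappa/k$. Let $\delta$ be the distance in $G[P]$ for the edge lengths $(\ell_u+\ell_v)/2$. The mean of $\delta$ over $S^2$ exceeds $(\kappa-1)/k$.

By Bourgain's theorem, some $f=\delta(\cdot,T)$ makes the mean of $|f(s)-f(s')|$ exceed $2/k$. This mean never exceeds that of $\delta$, so for $C_0$ large such a $T$ is found after $O(\log n)$ trials on average. If $\theta_0$ is a median of $f$ on $S$, then $\sum_{s\in S}|f(s)-\theta_0|>1$.

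For real $\theta$, put
$$A:=\{v\in P:f(v)-\ell_v/2\leqslant\theta\},\qquad B:=\{v\in P:f(v)+\ell_v/2\geqslant\theta\}.$$
These sets cover $P$, and no edge joins $A\setminus B$ to $B\setminus A$. Moreover,
$$\int|A\cap B|\,d\theta=1<\sum_{s\in S}|f(s)-\theta_0|\leqslant\int\min\{|S\cap A|,|S\cap B|\}\,d\theta .$$
So $|A\cap B|<\min\{|S\cap A|,|S\cap B|\}$ for some $\theta$.

By symmetry, assume $|B\setminus A|\leqslant|P|/2$. The set $S':=(S\setminus B)\cup(A\cap B)$ is smaller than $S$. It is balanced, because a component of $G[P\setminus S']$ either lies in $B\setminus A$, or lies in $A\setminus B$ and avoids $S$. Replace $S$ by $S'$ and repeat. □

**Lemma 4.2** *If $S$ is nonempty and $\kappa$-anchored in $P$, every bracing satisfies $|S|^2\leqslant2\kappa^2h(P)$.*

*Proof.* Draw $s,s'$ uniformly in $S$ and $z,z'$ from $\mu$, all independently. Apply Lemma 3.5 to $\Gamma(s,z)$, $\Gamma(s',z)$, $\Gamma(s',z')$, $\Gamma(s,z')$, sampled independently given their endpoints. We can take $q=\kappa/|S|$, $p=q$ on $P$, and $p=0$ elsewhere. □

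### 4.2 Flows from the boundary

Let $S$ be $\kappa$-anchored in $P$, and let $\partial P$ be the set of vertices outside $P$ that have a neighbour in $P$. An *entering path* starts in $\partial P$, then stays in $P$, and ends in $S$.

For $\gamma>0$, give nonnegative weights to the entering paths, with total at most 1 at each vertex of $\partial P$ and at most $\gamma$ at each vertex of $P$. Let $F$ be the largest possible total weight. The max-flow min-cut theorem gives sets $B\subset\partial P$ and $Y\subset P$ such that every entering path meets $B\cup Y$ and
$$|B|+\gamma|Y|=F. \tag{8}$$
In a maximum flow, each vertex of $Y$ carries the weight $\gamma$, and each path of positive weight meets $B\cup Y$ exactly once.

**Lemma 4.3** *(i) The set $Y$ is $(\kappa+1)$-anchored in $P$.*

*(ii) If $\partial P$ is covered by $L$ sets, each $(\kappa+1)$-anchored in $V$, then every bracing satisfies*
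$$F^2\leqslant2L(\kappa+1)^2\,\gamma\,h(P).$$

*Proof.* Fix a maximum flow, and let $\mu,\Gamma$ anchor $S$.

[(i)] For $y\in Y$, draw a path through $y$ in proportion to its weight. Follow it from $y$ to its end $s$, and append $\Gamma(s,z)$. After summation over $y$, the first part visits any given vertex with total probability at most 1. In particular, it ends at any given $s$ with total probability at most 1. By (7), the second part then contributes at most $\kappa$.

[(ii)] Partition $\partial P$ into at most $L$ classes, class $c$ being anchored by $\mu_c,\Gamma_c$. Let $F_c$ be the weight of the paths that start in class $c$.

If $F_c>0$, draw two of these paths in proportion to their weights, one from $u$ to $s$ and one from $u'$ to $s'$. Draw also $z\sim\mu$ and $z'\sim\mu_c$, all independently. Form the following sets, with fresh randomness for each:

- $A_1$ is the first path without $u$, together with $\Gamma(s,z)$;
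- $A_2$ is the second path without $u'$, together with $\Gamma(s',z)$;
- $A_3:=\Gamma_c(u',z')$ and $A_4:=\Gamma_c(u,z')$.

This is a quadrangle whose opposite sets are independent. Each starting vertex has probability at most $1/F_c$, so we can take $q=(\kappa+1)/F_c$ in Lemma 3.5. With $p_c(v):=\Pr(v\in A_1)=\Pr(v\in A_2)$, we obtain
$$F_c^2\leqslant2(\kappa+1)\sum_{v\in P}h(v)F_c\,p_c(v).$$
The whole flow puts weight at most $\gamma$ on $v$ and on each end $s$. Hence $\sum_cF_c\,p_c(v)\leqslant\gamma+\gamma\kappa$. Sum over $c$ and use $F^2\leqslant L\sum_cF_c^2$. □

### 4.3 The dissection

**Theorem 4.4** *There are an absolute constant $C$ and a randomized algorithm, running in expected polynomial time, which for every graph $G$ on $n\geqslant2$ vertices returns a chordal graph $H^*\supset G$ with*
$$\operatorname{size}(H^*)\leqslant C\log^6n\cdot\operatorname{size}(H)\quad\text{for every bracing }H\text{ of }G.$$

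*Proof.* [The graph $H^*$] We remove the vertices of $G$ one at a time. When $v$ is removed, let $C(v)$ be its component in the graph still present. In $H^*$, join $v$ to every vertex removed earlier that has a neighbour in $C(v)$.

This graph contains $G$. Suppose that $u$ and $u'$ are earlier neighbours of $v$, with $u$ removed first. Then $C(u')\supset C(v)$, so $u$ is joined to $u'$. Hence $H^*$ is chordal.

[The order] Put $J:=\lceil\frac12\log n\rceil$ and $\gamma_j:=4^{J-j}$ for $0\leqslant j\leqslant J$. We process connected *pieces*, starting with the components of $G$.

For a piece $P$, take $S$ from Lemma 4.1. For each capacity $\gamma_j$, compute a cut $(B_j,Y_j)$ as in (8). Since $\gamma_0>|\partial P|$, we have $Y_0=\emptyset$. Put $Y_{J+1}:=S$.

Scan the vertices of $Y_1,\dots,Y_{J+1}$ in this order. Remove a scanned vertex if it is still present and its current component meets $S$. Let $R$ be the set removed. It contains $S$, so the components of $G[P\setminus R]$ have at most $|P|/2$ vertices. These components are the next pieces.

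The recursion has at most $D:=\lfloor\log n\rfloor+1$ levels, and the pieces of one level are disjoint.

[The cost of a piece] The boundary $\partial P$ consists of vertices removed in ancestors of $P$. By Lemma 4.3(i), it is covered by $L:=D(J+1)$ sets that are $(\kappa+1)$-anchored. Fix a bracing and put $\Lambda:=2L(\kappa+1)^2h(P)$. Lemma 4.2, Lemma 4.3(ii) and (8) give
$$|S|\leqslant\sqrt\Lambda,\qquad|B_j|\leqslant\sqrt{\Lambda\gamma_j},\qquad|Y_j|\leqslant\sqrt{\Lambda/\gamma_j}\qquad(0\leqslant j\leqslant J).$$
In particular $|R|\leqslant3\sqrt\Lambda$.

Let $v$ be removed during the scan of $Y_j$. Then $C(v)$ meets $S$. It avoids $Y_{j-1}$, because each vertex of $Y_{j-1}$ has been removed or lies in a component that misses $S$. If $u\in\partial P$ has a neighbour in $C(v)$, some entering path from $u$ therefore avoids $Y_{j-1}$, and so $u\in B_{j-1}$.

Thus the earlier neighbours of $v$ in $H^*$ lie in $R\cup B_{j-1}$. The vertices of $R$ and their edges to earlier vertices number at most
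$$|R|^2+\sum_{j=1}^J|Y_j||B_{j-1}|+|S||B_J|\leqslant(2J+10)\Lambda .$$

[The total] Summing over all pieces gives
$$\operatorname{size}(H^*)\leqslant(2J+10)\cdot2L(\kappa+1)^2\cdot D\,h(V).$$
Here $J$, $D$ and $\kappa$ are $O(\log n)$, $L$ is $O(\log^2n)$, and $h(V)\leqslant2\operatorname{size}(H)$. □

## 5 Application to 0–1 programming

### 5.1 Quadratic problems

**Theorem 5.1** *There is an absolute constant $C$ such that, for every graph $G$ on $n\geqslant2$ vertices and every admissible set $K$,*
$$\nu(K)\geqslant\frac{\tau(G)}{C\log^6n}.$$
*For $K=\mathcal B(G)$ and $K=\mathcal C(G)$, we also have $\nu(K)\leqslant\tau(G)$, and a description with at most $C\log^6n\cdot\nu(K)$ variables can be computed in expected polynomial time.*

*Proof.* Theorems 3.4 and 4.4 give $\tau(G)\leqslant\operatorname{size}(H^*)\leqslant C\log^6n\cdot\nu(K)$. The other claims follow from Proposition 2.2, applied to a smallest chordal supergraph and to $H^*$. □

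Taking $K=\mathcal C(G)$ gives $\operatorname{size}(H^*)\leqslant C\log^6n\cdot\tau(G)$. This is the approximation result announced in §1.

The lower bound survives the addition of the constraints $X_{ij}\in[0,1]$ suggested in [21, §5.4], since (a) and (b) remain true. When the variables are continuous, it survives every valid strengthening.

**Corollary 5.2** *Let $K'$ be a convex set that contains $(x,(xx^\top)_G)$ for all $x\in[0,1]^n$ and is contained in the SDP relaxation $\{(x,X_G):X\succcurlyeq xx^\top\}$. Then $\nu(K')\geqslant\tau(G)/(C\log^6n)$.*

*Proof.* The projection of $K'$ on its second component lies in $\mathcal C(G)$. It is convex and contains $(xx^\top)_G$ for $x=0$, for the unit vectors, and for all small positive $x$. So it is admissible. □

For expanders, a better power of the logarithm is available. Call $G$ an *$(\alpha,\Delta)$-expander* if its degrees are at most $\Delta$ and every set $A$ of at most $n/2$ vertices is left by at least $\alpha|A|$ edges. Cubic expanders exist for some fixed $\alpha>0$ and all large even $n$.

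**Proposition 5.3** *For fixed $\alpha>0$ and $\Delta$, every $(\alpha,\Delta)$-expander on $n$ vertices has $\nu(\mathcal B(G))=\Omega(n^2/\log^2n)$.*

*Proof.* A balanced subset $S$ of $V$ satisfies $\alpha(n-|S|)\leqslant\Delta|S|$. Apply Lemmas 4.1 and 4.2 with $P=V$, and then Theorem 3.4. □

### 5.2 Max-Cut

The relaxation of Goemans and Williamson [13] optimizes a linear function over
$$\mathcal E(G):=\{(\langle z_i,z_j\rangle)_{ij\in E}: z_1,\dots,z_n\text{ unit vectors}\}.$$

**Theorem 5.4** *There are 4-regular graphs on arbitrarily many vertices $n$ with $\nu(\mathcal E(G))=\Omega(n^2/\log^2n)$. For fixed $\alpha>0$ and $\Delta$, every $(\alpha,\Delta)$-expander on $n$ vertices has $\nu(\mathcal E(G))=\Omega(n^2/\log^4n)$.*

*Proof.* Deleting edges or vertices projects $\mathcal E(G)$. Contracting $ij$ amounts to imposing $\langle z_i,z_j\rangle=1$ and projecting. So $\nu(\mathcal E(\cdot))$ does not increase when we pass to a minor.

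Let $G_0$ be a cubic expander, and let $G_0^+$ be $G_0$ with an extra vertex 0 adjacent to all the others. The usual change of variables
$$\langle z_0,z_i\rangle=2X_{ii}-1,\qquad\langle z_i,z_j\rangle=4X_{ij}-2X_{ii}-2X_{jj}+1$$
is an affine bijection from $\mathcal B(G_0)$ onto $\mathcal E(G_0^+)$. Hence Proposition 5.3 applies to $\mathcal E(G_0^+)$.

Two copies of $G_0$, with corresponding vertices joined, form a 4-regular graph. Contracting one copy gives $G_0^+$, which proves the first claim.

By [6, Theorem 1.1], also proved independently by Krivelevich and Nenadov, an $(\alpha,\Delta)$-expander contains as a minor every graph of size at most $cn/\log n$, where $c=c(\alpha,\Delta)>0$. Take a minor $G_0^+$ of order $\Omega(n/\log n)$ to obtain the second claim. □

### 5.3 Linear constraints and Max-Stable

In the next two problems the objective is linear in $x$, so the convexified set lies in the primal space itself. Consider a unit vector $u_0$ and vectors $u_k$ with
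$$x_k=\langle u_k,u_0\rangle=\|u_k\|^2. \tag{9}$$

For a system $Ax=a$ in 0–1 variables, dualization B of [21, (41)] produces the set $\mathcal K(A,a)$ of those $x$ for which (9) can be satisfied with $\sum_kA_{jk}u_k=a_ju_0$ for all $j$.

For the max-stable problem on a graph $\tilde G$, it produces the theta body $\operatorname{TH}(\tilde G)$ [23]. This is the set of those $x$ for which (9) can be satisfied with orthogonal vectors at adjacent vertices.

**Theorem 5.5** *For arbitrarily large $n$, there are*

*(i) a set partitioning system $Ax=a$ in $n$ variables, with $O(n)$ equations of at most three terms each, such that $\nu(\mathcal K(A,a))=\Omega(n^2/\log^2n)$;*

*(ii) a graph $\tilde G$ on $n$ vertices, of maximum degree 9, such that $\nu(\operatorname{TH}(\tilde G))=\Omega(n^2/\log^2n)$.*

*Proof.* We encode max-cut in the usual way; see [18] for related connections between the two relaxations. Take a 4-regular graph $G$ from Theorem 5.4. Introduce variables $x_i^\varepsilon$ for its vertices and $x_{ij}^{\varepsilon\eta}$ for its edges, with $\varepsilon,\eta=\pm1$. This makes ten variables per vertex of $G$. Impose
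$$x_i^++x_i^-=1,\qquad x_i^{-\varepsilon}+x_{ij}^{\varepsilon+}+x_{ij}^{\varepsilon-}=1,\qquad x_j^{-\eta}+x_{ij}^{+\eta}+x_{ij}^{-\eta}=1, \tag{10}$$
where $x_i^{-\varepsilon}$ is the variable of sign opposite to $\varepsilon$. Let $\tilde G$ join two variables when they occur in a common equation. Its degrees are at most 9.

Under (9), two or three vectors with sum $u_0$ are mutually orthogonal. For three vectors, this follows from $\|u_k+u_l\|^2=\|u_0-u_m\|^2=x_k+x_l$; for two, take $u_m=0$. Conversely, orthogonal vectors whose values $x_k$ sum to 1 have sum $u_0$. Thus $\mathcal K(A,a)$ is the intersection of $\operatorname{TH}(\tilde G)$ with the affine space (10). It now suffices to show that the linear map
$$x\mapsto\Big(\sum_{\varepsilon,\eta}\varepsilon\eta\,x_{ij}^{\varepsilon\eta}\Big)_{ij\in E}$$
sends $\mathcal K(A,a)$ onto $\mathcal E(G)$.

[Into] The vector equations give $u_i^\varepsilon=\sum_\eta u_{ij}^{\varepsilon\eta}$ and $u_j^\eta=\sum_\varepsilon u_{ij}^{\varepsilon\eta}$. Among the four vectors of an edge, two that differ in one sign share an equation, so they are orthogonal. Two that differ in both signs are then orthogonal as well, because $u_{ij}^{\varepsilon\eta}\perp u_i^{-\varepsilon}$. Hence the vectors $z_i:=u_i^+-u_i^-$ have norm 1 and satisfy $\langle z_i,z_j\rangle=\sum\varepsilon\eta\,x_{ij}^{\varepsilon\eta}$.

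[Onto] Let unit vectors $z_i$ be given, and put $\rho_{ij}:=\langle z_i,z_j\rangle$. Choose orthonormal vectors $u_0,f$ orthogonal to all the $z_i$, and set
$$z_{ij}:=\rho_{ij}u_0+\sqrt{1-\rho_{ij}^2}\,f,\qquad u_i^\varepsilon:=\frac{u_0+\varepsilon z_i}2,\qquad u_{ij}^{\varepsilon\eta}:=\frac{u_0+\varepsilon z_i+\eta z_j+\varepsilon\eta z_{ij}}4 .$$
The vector equations hold, and so does (9), with $x_i^\varepsilon=1/2$ and $x_{ij}^{\varepsilon\eta}=(1+\varepsilon\eta\rho_{ij})/4$. This point is mapped to $\rho$. □

## 6 Conclusions

The Lagrangian dual of (1) has $n$ multipliers, and its convexified set has $n+|E|$ coordinates. Writing that set with linear matrix inequalities nevertheless takes, up to a polylogarithmic factor, as many variables as there are entries in a sparsest Cholesky factor for the pattern $G$. For the linear problems of Theorem 5.5, the classical Lagrangian relaxation needs no auxiliary variable, while dualization B needs almost $n^2$.

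These bounds concern exact descriptions whose feasible set does not depend on the objective. They do not apply to approximations, since a polytope needs no auxiliary variable. For the same reason, in the 0–1 case they do not apply to every stronger relaxation: the integer hull is a polytope.

Two questions remain. We do not know whether $\nu(\mathcal B(G))=\tau(G)$ for every graph, as it is for complete bipartite graphs. Nor do we know whether Theorem 5.1 extends to the max-cut set $\mathcal E(G)$ of every graph, where the rescaling of §3 is not available.

## References

[1] A. Agrawal, P. Klein, and R. Ravi. Cutting down on fill using nested dissection: provably good elimination orderings. In *Graph Theory and Sparse Matrix Computation*, pages 31–55. Springer, 1993.

[2] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, 3:128–151, 2019.

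[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

[5] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52:46–52, 1985.

[6] J. Chuzhoy and R. Nimavat. Large minors in expanders. arXiv:1901.09349, 2019.

[7] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[8] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas. Lifting for simplicity: concise descriptions of convex sets. *SIAM Review*, 64:866–918, 2022.

[9] U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 38:629–657, 2008.

[10] T. Fujie and M. Kojima. Semidefinite programming relaxation for nonconvex quadratic programs. *Journal of Global Optimization*, 10:367–380, 1997.

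[11] M. Fukuda, M. Kojima, K. Murota, and K. Nakata. Exploiting sparsity in semidefinite programming via matrix completion I: general framework. *SIAM Journal on Optimization*, 11:647–674, 2001.

[12] A. George. Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, 10:345–363, 1973.

[13] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[15] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

[16] J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Communications on Pure and Applied Mathematics*, 60:654–674, 2007.

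[17] A. J. Hoffman, M. S. Martin, and D. J. Rose. Complexity bounds for regular finite difference and finite element grids. *SIAM Journal on Numerical Analysis*, 10:364–369, 1973.

[18] M. Laurent, S. Poljak, and F. Rendl. Connections between semidefinite relaxations of the max-cut and stable set problems. *Mathematical Programming*, 77:225–246, 1997.

[19] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, pages 567–576, 2015.

[20] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46:787–832, 1999.

[21] C. Lemaréchal and F. Oustry. Semidefinite relaxations and Lagrangian duality with application to combinatorial optimization. Rapport de recherche 3710, INRIA, 1999.

[22] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15:215–245, 1995.

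[23] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1:166–190, 1991.

[24] B. A. Reed. Tree width and tangles: a new connectivity measure and some applications. In *Surveys in Combinatorics*, pages 87–162. Cambridge University Press, 1997.

[25] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 30:1033–1047, 2020.

[26] J. Saunderson, P. A. Parrilo, and A. S. Willsky. Semidefinite descriptions of the convex hull of rotation matrices. *SIAM Journal on Optimization*, 25:1314–1343, 2015.

[27] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2:26–44, 2018.

[28] M. Yannakakis. Computing the minimum fill-in is NP-complete. *SIAM Journal on Algebraic and Discrete Methods*, 2:77–79, 1981.
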